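# Integral divided difference methods with $N$ points for $n\ge3$ nonlinear equations have maximal order $2^{N-\Theta(N^{1-1/n})}$

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Many iterative methods for a nonlinear system $F(x)=0$, where $F:D\subseteq\mathbb R^n\to\mathbb R^n$, come from scalar schemes in which quotients of function values are replaced by divided difference operators. The family MCTC($\alpha$) of Moscoso-Martínez, Cordero, Torregrosa and Chicharro [1, 2] is built in this way. It reaches order six from the data
$$F(x),\quad F'(x),\quad F(y),\quad [x,y;F],\quad F(z), \tag{1}$$
which are taken at the four points $x,x,y,z$. For one equation, four points allow order eight, and $N$ points allow the Kung–Traub order $2^{N-1}$ [3]. We ask how much of this order can be kept for systems.

Colbrook [4] proved that no scalar method without memory exceeds order $2^{N-1}$ with $N$ evaluations. Castro Marín [5] obtained the corresponding bound for systems with function and Jacobian evaluations. Constructions with first-order divided differences fall well short of this value. The fastest that we know for general $n$ adds one point per step with Potra's operator [6]. It gives the orders $2,4,7,13,\dots$, which grow like $1.839^N$; see also the seventh-order schemes of [7].

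In this manuscript we close the exponential gap between $1.839^N$ and $2^N$ in every fixed dimension, and we find the size of the next term in the exponent. Let $p(N,n)$ be the supremum of the orders of deterministic methods without memory that use the values of $F$ at $N$ points and the integral divided differences between them. We prove that $p(N,n)=2^{N-1}$ for $n\le2$ and $N\ge 2$. For each $n\ge3$, we prove that there are constants $c_n,C_n>0$ with
$$2^{\,N-1-C_nN^{1-1/n}}\le p(N,n)\le 2^{\,N-1-c_nN^{1-1/n}},\qquad N\ge4. \tag{2}$$
The left inequality comes from a new family of methods, and the right one from a lower bound on the error of every method. We also show that, for $n\ge2$, the order six of MCTC($\alpha$) cannot be improved with the data (1). All these results concern order per point, in exact arithmetic and with the integral operator. They do not measure arithmetic cost.

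## 2 Divided difference methods

Throughout the manuscript,
$$[x,y;F]=\int_0^1F'(x+t(y-x))\,dt,\qquad\text{so that}\quad [x,x;F]=F'(x).$$
Other operators satisfying the secant equation can lower the order of a scheme [8].

An *$N$-point method* starts at $x_1=x$. For $j=1,\dots,N$, it chooses $x_{j+1}$ by a fixed but arbitrary rule from $x$ and the *data*
$$F(x_i)\quad(i\le j),\qquad [x_i,x_l;F]\quad(i<l\le j).$$
The points $x_1,\dots,x_N$ are the *nodes*, and $x_{N+1}$ is the next iterate. A Jacobian is obtained by repeating a node.

The method has *order $p$* if the following holds for every real analytic $F$ on an open convex set $D$ and every zero $\xi$ with $F'(\xi)$ nonsingular: for all $x$ close to $\xi$, the nodes are defined and lie in $D$, and $x_{N+1}-\xi=O(|x-\xi|^p)$. The constant may depend on $F$. The methods that we construct keep their order for $F\in C^\infty$, and they return $x$ if $F(x)=0$.

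A function is *null* on a list of points if all its data on that list vanish. In the proofs we also use the symmetric $r$-linear maps
$$[x_0,\dots,x_r;F]=\int_{\Delta_r}F^{(r)}\Big(\sum t_ix_i\Big)\,dt,$$
where $\Delta_r$ is the standard simplex, of volume $1/r!$. They do not depend on the order of the points. For any list $S$ they satisfy
$$[S,a,b;F](a-b,\cdot)=[S,a;F]-[S,b;F]. \tag{3}$$
Repeated use of (3) gives Newton's formula
$$F(v)=\sum_{r=1}^{j}[x_1,\dots,x_r;F](v-x_1,\dots,v-x_{r-1})+[x_1,\dots,x_j,v;F](v-x_1,\dots,v-x_j). \tag{4}$$
The sum in (4) is the *Kergin polynomial* $P_j$. It has degree less than $j$, and $[S;P_j]=[S;F]$ for every nonempty sublist $S$ of $x_1,\dots,x_j$ [9, 10].

Finally, if $v\to\xi$ and $A\to F'(\xi)$, Taylor's formula gives
$$v-A^{-1}F(v)-\xi=O\big((|A-F'(v)|+|v-\xi|)\,|v-\xi|\big). \tag{5}$$

The first result uses the fact that planar Kergin interpolation needs only first-order data, which goes back to Bos and Calvi [11].

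**Theorem 1 (planar scheme).** *If $n\le2$ and $N\ge2$, there is an $N$-point method of order $2^{N-1}$.*

*Proof.* Suppose that the nodes are distinct and, if $n=2$, that no three are collinear. Then the differences of any three nodes span $\mathbb R^n$. Hence (3) determines all higher divided differences from the data, and $P_j$ is known.

Put $h=|F(x)|$, which is comparable to $|x-\xi|$, and take $x_2$ at distance $h$ from $x$. For $j\ge2$ take
$$x_{j+1}=x_j-P_j'(x_j)^{-1}F(x_j),$$
displaced by at most $h^{2^N}$ so that the nodes stay in general position.

Assume that $x_i-\xi=O(h^{2^{i-2}})$ for $2\le i\le j$. Differentiating (4) at $x_j$ gives
$$F'(x_j)-P_j'(x_j)=O\Big(\prod_{i<j}|x_j-x_i|\Big)=O(h^{2^{j-2}}).$$
By (5), $x_{j+1}-\xi=O(h^{2^{j-1}})$, which completes the induction. ∎

## 3 New parametric family

For $n\ge3$, the data no longer determine the Kergin polynomial. To compensate, we first spend some nodes on a tight cluster. We then move every later node away from the best available approximation, so that all later nodes lie close to the line from the cluster to the root.

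Let $n\ge 2$. The parameter of the family is an integer $k\ge4$. Put
$$m=\lceil\log_{3/2}(k+1)\rceil,\qquad R=m^2+2k,\qquad K=\binom{R+n-2}{n-1}+R.$$
For $N\ge K+2$, put $M=N-K-1$ and
$$\theta=2-\tfrac2k,\qquad a_i=2\theta^{\,i-1},\qquad b_i=\big(1-\tfrac1k\big)a_i.$$
Let $\mathbf e$ be the first coordinate vector and $H=\mathbf e^\perp$. After evaluating $F(x)$, set
$$\eta=|F(x)|^{1/2},\qquad y=x+\eta\,\mathbf e,\qquad \sigma=\eta^{R+(m^2+1)a_{M+1}}.$$
The next $K$ nodes form the cluster
$$y+\sigma\alpha\quad(\alpha\in\mathbb N_0^n,\ \alpha_1=0,\ \alpha_2+\dots+\alpha_n<R),\qquad\quad y+\sigma r\mathbf e\quad(r=1,\dots,R). \tag{6}$$
The last $M$ nodes $u_1,\dots,u_M$ are given by
$$\begin{cases}G_j(z_{j+1})=0,\quad |z_{j+1}-x|\le\eta, & j=0,\dots,M,\\[2pt] u_{j}=z_{j}+\eta^{b_{j}}(z_{j}-y), & j=1,\dots,M,\end{cases} \tag{7}$$
and the next iterate is $z_{M+1}$.

Here $G_j$ is a polynomial map of degree less than $N$ with the same data as $F$ on the list formed by $x$, the cluster and $u_1,\dots,u_j$. Among such maps we take the one whose coefficients about $x$ have least Euclidean norm, which is a linear problem.

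**Theorem 2 (parametric family).** *Scheme (6)–(7) is an $N$-point method of order $(2-2/k)^{N-K-1}$.*

*Proof.* We have $x-\xi=O(\eta^2)$. We prove by induction on $j$ that $z_{j+1}$ is well defined and
$$z_{j+1}-\xi=O(\eta^{a_{j+1}}). \tag{8}$$
For $j=M$ this is the theorem.

*Step 1: reduction to a null function.* The Kergin polynomial is a candidate for $G_j$ and has bounded coefficients. Hence $\varphi=F-G_j$ has bounded derivatives of each order near $\xi$. It is null on all the nodes used so far.

Since $[x,y;\varphi]=0$, we have $\varphi'=O(\eta)$ on the ball of radius $\eta$ about $x$. On that ball $G_j'=F'(\xi)+O(\eta)$, and $G_j(\xi)=-\varphi(\xi)=O(\eta^3)$. By the contraction principle, $G_j$ has exactly one zero $z_{j+1}$ there, and $z_{j+1}-\xi=O(|\varphi(\xi)|)$. It remains to estimate $\varphi(\xi)$.

*Step 2: information from the cluster.* Write $y^r$ for $r$ copies of $y$. We claim that
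$$[y^r;\varphi]=O(\sigma),\qquad [y^r,u_i;\varphi]=O(\sigma\eta^{-r})\qquad(1\le r\le R,\ i\le j). \tag{9}$$

Let $\Gamma$ be a fixed finite set on which no nonzero polynomial of degree less than $R$ vanishes. If a function with bounded derivatives vanishes on $\sigma\Gamma$, then its Taylor polynomial of degree $R-1$ is $O(\sigma^R)$ there. Its derivatives of order less than $R$ at $0$ are therefore $O(\sigma)$.

Apply this to $(y',y'')\mapsto[y',y'';\varphi]$, with $y'\in y+H$ and $y''\in y+\mathbb R\mathbf e$. This function vanishes on the product of the two grids in (6). Its partial derivatives at $(y,y)$ are fixed positive multiples of the partial derivatives of $\varphi'$ at $y$, and all of these occur. Together with $\varphi(y)=0$, this gives the first estimate.

Now apply it to $y'\mapsto[y',u_i;\varphi]$ on $y+H$. The derivative of order $r-1$ at $y$ is a restriction of $(r-1)!\,[y^r,u_i;\varphi]$, so this tensor is $O(\sigma)$ on unit vectors of $H$. By (3),
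$$[y^r,u_i;\varphi](u_i-y,\cdot)=[y^{r-1},u_i;\varphi]-[y^r;\varphi].$$
Also $(y-u_i)/\eta\to\mathbf e$. Expanding each argument along $H$ and $(y-u_i)/\eta$, we get
$$[y^r,u_i;\varphi]=O\big(\eta^{-1}(\sigma+|[y^{r-1},u_i;\varphi]|)\big).$$
The second estimate follows by induction from $\varphi(u_i)=0$.

*Step 3: the effect of alignment.* Put $w=\xi-y$ and $l_0=\max(1,j-m+1)$. For $l_0\le l\le j$, let
$$A_l=[y^R,u_j,\dots,u_l;\varphi].$$
There are $d\le m^2$ differences $u_i-u_{i'}$ with $l\le i<i'\le j$.

The contraction of $A_l$ with all these differences is $O(\sigma\eta^{-R})$. Indeed, each application of (3) uses one difference and, in each of the two resulting terms, removes one of its endpoints. While two of the $u_i$ remain in a term, their difference is still unused. The process therefore ends with contractions of the tensors $[y^R,u_i;\varphi]$, to which (9) applies.

By (7) and the induction hypothesis,
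$$\frac{u_i-u_{i'}}{\eta^{b_i}-\eta^{b_{i'}}}=w-\omega_{ii'},\qquad \omega_{ii'}=O(\eta^{a_i-b_i})=O(\eta^{a_l/k}).$$
Divide $X^R$ by $\prod(X-\omega_{ii'})$, with coefficients in the symmetric algebra of $\mathbb R^n$, and substitute $X=w$. This gives
$$w^R=Q\prod(w-\omega_{ii'})+\Omega,$$
where $Q$ is bounded and every term of $\Omega$ has degree at least $R-d+1\ge2k$ in the $\omega_{ii'}$. Thus $\Omega=O(\eta^{2a_l})$.

When inserted in $A_l$, the first summand contributes $O(\sigma\eta^{-R-da_M})=O(\eta^{a_{M+1}})$. Since $\xi-u_i=O(\eta^{b_i})$, we obtain
$$A_l(w^R,\xi-u_j,\dots,\xi-u_{l+1})=O\big(\eta^{2a_l+b_{l+1}+\dots+b_j}\big)+O(\eta^{a_{M+1}}). \tag{10}$$

*Step 4: Newton's formula.* Apply (4) to $\varphi$ at $\xi$, with the list $y^R,u_j,\dots,u_{l_0}$. The first $R$ terms are $O(\sigma)$ by (9). The following terms are those in (10). The remainder is $O(\eta^{R+b_{l_0}+\dots+b_j})$.

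For $0\le l\le j$, summing the geometric series gives
$$b_{l+1}+\dots+b_j=\frac{1-1/k}{1-2/k}\,(a_{j+1}-a_{l+1})\ge\Big(1+\frac1k\Big)(a_{j+1}-a_{l+1}).$$
As $2a_l\ge a_{l+1}$, each term (10) is $O(\eta^{a_{j+1}})$.

If $j<m$, the exponent of the remainder is at least $R+a_{j+1}-a_1\ge a_{j+1}$. If $j\ge m$, it is at least $(1+1/k)(1-\theta^{-m})a_{j+1}\ge a_{j+1}$, because $\theta^m\ge k+1$. This proves (8). ∎

For fixed $n$ and large $N$, choose $k=\lceil N^{1/n}\rceil$. Then $R=O(k)$, $K=O(N^{1-1/n})$ and $\log_2\theta\ge1-2/k$. Theorem 2 now gives the left inequality in (2). The finitely many remaining values of $N$ are covered by enlarging $C_n$.

## 4 Null polynomials for order barriers

The family of Section 3 loses about $k^{n-1}$ doublings of the order in its cluster, and a fraction $1/k$ of the order at each later step. This section shows that, for $n\ge3$, no method does essentially better.

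We use systems that the method cannot tell apart, as in [12, 13]. The choice of each root away from finitely many exceptional sets, and the passage to one entire function, follow [4, 12]. The new ingredient is Proposition 2.

### 4.1 Test systems

The norm of a polynomial is the Euclidean norm of its coefficients. We write $A\gtrsim B$ if $A\ge cB$ with $c>0$ independent of the small parameter $h$ introduced below, and $A\asymp B$ if also $B\gtrsim A$.

**Lemma 1 (generic points).** *Given $n,d,r$, there is $\gamma\in(0,1)$ with the following properties for every closed ball $B\subset\mathbb R^n$ of radius $\varepsilon$.*

*(a) For any $r$ polynomials $Q$ of degree at most $d$, the ball $B$ contains a ball of radius $\gamma\varepsilon$ on which each of them satisfies $|Q|\ge\gamma\max_B|Q|$.*

*(b) If $\deg Q\le d$, then $\max_B|Q|\ge\gamma\varepsilon|Q'(v)|$ for all $v\in B$. If the leading homogeneous part of $Q$ has norm one, then also $\max_B|Q|\ge\gamma\varepsilon^{\deg Q}$.*

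*Proof.* Rescale $B$ to the unit ball. Part (b) follows from the equivalence of norms. For (a), discard zero polynomials and normalize the others by $\max_B|Q|=1$. The maximum of $\min_Q|Q|$ over the ball of radius $1/2$ is a positive continuous function on the compact set of such tuples. The polynomials are uniformly Lipschitz, and (a) follows. ∎

Apply (a) to the functions $\ell\mapsto\ell(v)$. For any bounded number of vectors $v$, it gives a unit linear form with $|\ell(v)|\gtrsim|v|$ for each of them. We call this form *generic* for those vectors. If $n\ge2$, it gives two generic forms whose angle has sine $\gtrsim1$.

For a linear form $\ell$ and a list $Y$, put $\pi_Y(v)=\prod_{y\in Y}\ell(v-y)$. This is a polynomial in $\ell(v)$, so
$$[c,y;\pi_Y]=\pi_{Y\setminus y}(c)\,\ell\qquad(y\in Y,\ c\in\mathbb R^n), \tag{11}$$
where one occurrence of $y$ is removed. In particular, $\pi_Y$ is null on $Y$.

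Fix an $N$-point method, and let $D$ be the open unit ball. Whenever a rule is undefined or gives a point outside $D$, replace its value by $0$. This does not change any execution that stays in $D$. Fix also:

- a polynomial map $F_0$ with $|F_0'-I|<1/2$ on $\overline D$ and a zero $\xi_0\in D$;
- a finite list $Z\subset D\setminus\{\xi_0\}$, which will hold the nodes of earlier executions;
- a small number $\kappa>0$.

For small $h$, take $x_1=\xi_0+2h\mathbf e$ and $\varepsilon_1=h$. Let $B_j$ be the closed ball with center $\xi_{j-1}$ and radius $\varepsilon_j$. Let $V_j$ be the space of scalar polynomials of degree at most $N+|Z|$ that are null on $Z$ and null on $x_1,\dots,x_j$. A multiple $\varphi_0\in V_0$ of a suitable $\pi_Z$ has norm at most one and satisfies $|\varphi_0|\ge\varepsilon_1/\kappa$ on $B_1$.

For $j=1,\dots,N+1$, proceed as follows.

1. If $j\ge2$, let $x_j$ be the point that the method chooses from the data of $F_{j-1}$.

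2. If $j\le N$, choose $\varphi_j$ in the unit ball of $V_j$ that maximizes $m_j=\max_{B_j}|\varphi_j|$.

3. If $n\ge2$, choose for each $I\subseteq\{1,\dots,j-1\}$ a homogeneous polynomial $q_{j,I}$, of norm one and least possible degree, that vanishes at $x_j-x_i$ for all $i\in I$. Its degree is at most $|I|$.

4. Apply Lemma 1(a) in $B_j$ to $\varphi_j$ and the polynomials $q_{j,I}(x_j-\cdot)$, when these are defined, and to the squared distances from the affine hulls of at most three of $x_1,\dots,x_j$. Let $\xi_j$ be the center of the resulting ball.

5. Put $F_j=F_{j-1}-\varphi_{j-1}\,F_{j-1}(\xi_j)/\varphi_{j-1}(\xi_j)$. If $j\le N$, put $\varepsilon_{j+1}=\gamma\min(\varepsilon_j,\kappa m_j)$.

The balls $B_j$ are nested, $F_j(\xi_j)=0$, and $|\varphi_j|\ge\gamma m_j\ge\varepsilon_{j+1}/\kappa$ on $B_{j+1}$. Inductively, $|F_{j-1}(\xi_j)|\le2\varepsilon_j$, so each correction has norm at most $2\kappa$, and $|F_j'-I|<1/2$ on $\overline D$ if $\kappa$ is small enough.

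Put $F=F_{N+1}$, $\xi=\xi_{N+1}$ and $\rho_j=|x_j-\xi|$. Since $F-F_j$ is null on $x_1,\dots,x_j$, the method applied to $F$ produces exactly $x_1,\dots,x_{N+1}$. Moreover, $F$ and $F_0$ have the same data on $Z$, and $h\le\rho_1\le3h$.

The root $\xi$ lies in every ball chosen in step 4. Let $A\ne\mathbb R^n$ be the affine hull of at most three of $x_1,\dots,x_j$. By Lemma 1,
$$\operatorname{dist}(\xi,A)\gtrsim\varepsilon_j,\qquad |q_{j,I}(x_j-\xi)|\gtrsim\varepsilon_j^{\deg q_{j,I}}. \tag{12}$$
For every $\varphi\in V_j$ of bounded norm we also have
$$m_j\gtrsim|\varphi(\xi)|+\varepsilon_j|\varphi'(\xi)|. \tag{13}$$

### 4.2 Exponents and their losses

By (12), $\rho_j\gtrsim\varepsilon_j$. Take $\varphi=\pi_Y$ in (13), with $Y=(Z,x_1,\dots,x_j)$ and $\ell$ generic for the vectors $\xi-y$. This gives $m_j\gtrsim\rho_1\cdots\rho_j$.

Hence all $\varepsilon_j$ and $\rho_j$ are bounded below by a fixed power of $h$. Along a suitable sequence $h\to0$ we may therefore write
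$$\varepsilon_j=h^{E_j+o(1)},\qquad\rho_j=h^{t_j+o(1)},\qquad s_j=t_1+\dots+t_j.$$
The preceding inequalities give, by induction,
$$t_1=E_1=1,\qquad 0\le t_{j+1}\le E_{j+1}\le s_j. \tag{14}$$

**Proposition 1 (a single system).** *Suppose that $E_{N+1}\le p_0$ for every choice of $F_0$, $Z$, small $\kappa$ and sequence $h\to0$ as above. Then the method has no order $p>p_0$.*

*Proof.* Fix $p_1\in(p_0,p)$. Start with the identity map and $Z$ empty, and repeat the construction. After each stage, take $F$ as the new $F_0$ and append the nodes to $Z$. For small $h$, the new root is not in the enlarged list.

At stage $r$, first choose $\kappa$ so that the total correction is at most $2^{-r}$ on the complex ball of radius $r+1$. Then choose $h=h_r$ so that $\rho_{N+1}\ge h_r^{p_1}$ and $h_r\le\frac14\min(h_{r-1},h_{r-1}^{p_1})$, where $h_0=1$.

The maps converge to an entire map $F^*$ with $|(F^*)'-I|\le1/2$ on $D$. Their roots converge to a zero $\xi^*\in D$ of $F^*$, which is within $\frac13\min(h_r,h_r^{p_1})$ of the root of stage $r$.

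All the data of stage $r$ are preserved in the limit. So, on $F^*$, a starting point within $4h_r$ of $\xi^*$ gives an error of at least $\frac23h_r^{p_1}$. This excludes order $p$. ∎

For $2\le j\le N$, define the *loss* $\delta_j=1-t_j/s_{j-1}\in[0,1]$, and let $L=\delta_2+\dots+\delta_N$. Then
$$s_j=(2-\delta_j)s_{j-1},\qquad t_j\le s_j/2,\qquad E_{N+1}\le s_N\le2^{N-1}e^{-L/2}. \tag{15}$$

**Proposition 2 (forced loss).** *Let $n\ge3$, and put*
$$J=2+2L+\log_{3/2}(200N),\qquad k=\lfloor(n-1)J^{1/(n-1)}\rfloor.$$
*If $s_j\ge2$ and $j+5\le N$, then at least one of $\delta_{j+1},\dots,\delta_{j+5}$ exceeds $\delta=1/(1000k)$.*

*Proof.* Suppose not, and put $S=s_j$. By (14) and (15),
$$t_i\le S/2\quad(i\le j),\qquad (1-3\delta)2^{i-1}S\le t_{j+i}\le E_{j+i}\le2^{i-1}S\quad(1\le i\le5). \tag{16}$$
Write $c,a,b,d$ for $x_{j+1},x_{j+2},x_{j+3},x_{j+4}$, and use these letters as subscripts too. By (16), each of these four nodes is closer to $\xi$ than all earlier nodes, by a positive power of $h$.

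Put $u=(c-\xi)/\rho_c$ and $v_i=c-x_i$. We will construct a null polynomial that is nearly as large as the product of the distances to the nodes with the factor $\rho_c$ omitted.

*Step 1: few earlier nodes are aligned with $c$ and $\xi$.* Let $\beta=S/(100N)$. Let $I$ be the set of $i\le j$ for which the sine of the angle between $v_i$ and $u$ is at most $h^\beta$. Passing to a subsequence, we may assume that $I$ is fixed. We claim that $|I|\le J$.

We may suppose that $I\setminus\{1\}$ is nonempty, with least element $i$. At most $2L$ indices $l$ have $\delta_l\ge1/2$. Consider $l\in I$ with $l>i$ and $\delta_l<1/2$. Then $t_l>s_{l-1}/2\ge t_i$, so $|x_i-x_l|\asymp\rho_i$. By (12),
$$|(\xi-x_i)\wedge(\xi-x_l)|\gtrsim\rho_i\varepsilon_l.$$
The left side is $O(h^\beta)$, because $x_i$ and $x_l$ are within $2h^\beta$ of one line through $\xi$. Hence $\beta\le t_i+E_l\le2s_{l-1}$, that is, $s_{l-1}\ge S/(200N)$.

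Each such $l$ also satisfies $\frac32s_{l-1}\le s_l\le S$, so there are at most $\log_{3/2}(200N)$ of them. This proves the claim.

*Step 2: a form with double zeros at the $v_i$.* The homogeneous polynomials of degree $k$ form a space of dimension
$$\binom{k+n-1}{n-1}\ge\Big(1+\frac k{n-1}\Big)^{n-1}>J.$$
Thus $\deg q_{j+1,I}\le k$. By (12) and (16), $|q_{j+1,I}(u)|\ge h^{3\delta kS+o(1)}$.

For each $i\le j$ outside $I$, choose a unit linear form that vanishes at $v_i$ and exceeds $h^\beta$ at $u$. Let $q$ be the product of these forms and $q_{j+1,I}$. Then $q(v_i)=0$ for all $i\le j$, and
$$q(u)^2\ge h^{2(N\beta+3\delta kS)+o(1)}=h^{0.026S+o(1)}. \tag{17}$$

Next, $|a-c|\asymp\rho_c$. By (12) and (16), the distance from $b$ to the line $ca$ is $\gtrsim\varepsilon_a$, and the distance from $d$ to the plane $cab$ is $\gtrsim\varepsilon_b$. The last estimate is where $n\ge3$ is needed. Therefore
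$$\mathcal V=|v_a\wedge v_b\wedge v_d|\gtrsim\rho_c\varepsilon_a\varepsilon_b.$$

Let $g_a$ be the unit linear form that vanishes at $v_b,v_d$ and has $g_a(v_a)=\mathcal V/|v_b\wedge v_d|$. Define $g_b$ and $g_d$ in the same way, and put $T=g_ag_bg_d$.

In the basis $v_a,v_b,v_d$ of their span, the vectors $d-a$, $d-b$, $b-d$ have coordinates $(1,0,-1)$, $(0,1,-1)$, $(0,-1,1)$. The matrix with these rows has permanent $2$. Hence, if $f_1,f_2,f_3$ are the unit vectors in these three directions,
$$T'''(f_1,f_2,f_3)=\frac{2g_a(v_a)g_b(v_b)g_d(v_d)}{|d-a|\,|d-b|^2}\gtrsim\Big(\frac{\varepsilon_a\varepsilon_b}{\rho_a\rho_b}\Big)^3\ge h^{54\delta S+o(1)}\ge h^{0.054S+o(1)}. \tag{18}$$
Here we used that $|v_b\wedge v_d|=O(\rho_c\rho_b)$, while $|v_a\wedge v_b|$ and $|v_a\wedge v_d|$ are $O(\rho_c\rho_a)$.

The homogeneous polynomial $P=q^2T$ has bounded degree and norm. Both $P$ and $P'$ vanish at every $v_i$ with $i\le j+4$ and $i\ne j+1$.

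*Step 3: the null polynomial.* Let $Y$ consist of $Z$ and the nodes $x_1,\dots,x_{j+4}$ other than $c$. Choose $\ell_0$ generic for $u$ and for all $c-y$ with $y\in Y$. Complete it to orthonormal coordinates $v=(\ell_0(v),v')$, and put
$$\ell(v)=\ell_0(v)+\lambda\cdot v',\qquad\lambda\in\mathbb R^{n-1}.$$
Write
$$\Phi(v)=\frac{P(v)}{\ell_0(v)^{\deg P}}=\sum_\alpha p_\alpha\Big(\frac{v'}{\ell_0(v)}\Big)^{\alpha},$$
and define a functional on functions of $\lambda$ by
$$\nu(f)=\sum_{\alpha\ne0}\frac{(-1)^{|\alpha|-1}p_\alpha}{(|\alpha|-1)!}\,\partial_\lambda^\alpha f(0).$$
Then $\nu(1)=0$ and $\nu(\log|\ell(v)|)=\Phi(v)-p_0$, where $p_0$ is the constant coefficient of $\Phi$. This is a form of the Fantappiè transform, whose connection with Kergin interpolation appears in [14]. Differentiation in $v$ gives
$$\nu\Big(\frac{\ell}{\ell(v)}\Big)=\Phi'(v),\qquad\nu\Big(\frac{2\ell(f_1)\ell(f_2)\ell(f_3)}{\ell(v)^3}\Big)=\Phi'''(v)(f_1,f_2,f_3). \tag{19}$$

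Now define
$$\varphi(v)=W\,\nu\Big(\frac{\pi_Y(v)}{\pi_Y(c)}\Big),\qquad W=\prod_{y\in Y}|c-y|\asymp\rho_c^3\,\rho_1\cdots\rho_j.$$
The functions $|c-y|/\ell(c-y)$ have bounded derivatives at $\lambda=0$, so $\varphi$ has bounded norm. It is null on $Y$, and $\varphi(c)=W\nu(1)=0$. By (11) and (19), $[c,x_i;\varphi]=W\Phi'(v_i)=0$ for every other node $x_i$ with $i\le j+4$. Thus $\varphi\in V_{j+4}$.

*Step 4: its derivative.* Put $w_a=v_a/\rho_c$, and define $w_b,w_d$ in the same way. Differentiating at $d$ gives
$$\varphi'(d)f_3=\frac{W|d-a|\,|d-b|}{\rho_c^3}\;\nu\Bigg(\frac{\ell(f_1)\ell(f_2)\ell(f_3)}{\ell(w_a)\ell(w_b)\ell(w_d)}\prod_{y\in(Z,x_1,\dots,x_j)}\Big(1+\frac{\ell(d-c)}{\ell(c-y)}\Big)\Bigg). \tag{20}$$
By (16), the last product differs from $1$ by a function that is $O(h^{0.49S})$ at $\lambda=0$, together with its derivatives. The triangle $w_aw_bw_d$ also lies within $O(h^{0.49S})$ of $u$.

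Let $w$ run over this triangle, parametrized by $\Delta_2$. The Hermite–Genocchi formula for $1/t$ gives
$$\frac1{\ell(w_a)\ell(w_b)\ell(w_d)}=\int_{\Delta_2}\frac{2}{\ell(w)^3}.$$
Each of $g_a,g_b,g_d$ vanishes at a vertex, so it is $O(h^{0.49S})$ on the triangle. By (19) and Leibniz's rule, the value of $\nu$ in (20) is
$$\int_{\Delta_2}\Phi'''(w)(f_1,f_2,f_3)+O(h^{0.49S})=\frac{q(u)^2\,T'''(f_1,f_2,f_3)}{2\,\ell_0(u)^{\deg P}}+O(h^{0.49S}).$$
By (17) and (18), its modulus is at least $h^{0.08S+o(1)}$.

The factor in front of $\nu$ in (20) is comparable to $\rho_1\cdots\rho_j\rho_a\rho_b\ge h^{7S+o(1)}$. Hence $|\varphi'(d)|\ge h^{7.08S+o(1)}$. Since $\rho_d=O(h^{7.9S})$, the same bound holds for $|\varphi'(\xi)|$.

Now (13) and $E_{j+4}\le8S$ give $E_{j+5}\le15.08S$. But (16) gives $E_{j+5}\ge15.9S$, a contradiction. ∎

### 4.3 Order barrier

**Theorem 3 (order barrier).** *For all $n$ and $N$, $p(N,n)\le2^{N-1}$. For each $n\ge3$ there is $N_0(n)$ such that*
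$$p(N,n)\le2^{N-1}\exp\Big(-\frac{N^{1-1/n}}{40000\,n}\Big),\qquad N\ge N_0(n).$$

*Proof.* The first bound follows from (15) and Proposition 1. For the second, it suffices to prove that $L\ge N^{1-1/n}/(20000n)$. We may assume that $L\le N^{1-1/n}$.

For large $N$ we then have $J\le3N^{1-1/n}$, and so $k\le2nN^{1/n}$. At most $2L$ losses are $1/2$ or more, and two smaller losses already make $s_j\ge2$. Thus $s_j\ge2$ for $j\ge2L+3$.

For large $N$, Proposition 2 therefore applies to at least $N/10$ disjoint blocks of five indices. It follows that
$$L\ge\frac{N}{10000k}\ge\frac{N^{1-1/n}}{20000n}.\qquad∎$$

## 5 Four-point results

We now return to MCTC($\alpha$), which is a four-point method with $x_2=x_1$ that uses only the value of $F$ at its last node. Table 1 compares these data with two richer sets. In the first two rows, $y$ and $z$ may be chosen by any rule from the earlier data.

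Table 1: Maximal order of four-point methods.

| Data | $n=1$ | $n=2$ | $n\ge3$ |
|---|---|---|---|
| The data (1) | 8 | 6 | 6 |
| The data (1), $[x,z;F]$ and $[y,z;F]$ | 8 | 7 | 7 |
| All data on four arbitrary nodes | 8 | 8 | 7 |

**Theorem 4 (four points).** *With integral divided differences, every order in Table 1 is attained and none can be exceeded. Moreover, $p(N,n)\le\frac{15}{16}\,2^{N-1}$ for $n\ge3$ and $N\ge4$.*

*Proof.* The entries equal to eight follow from Theorems 1 and 3 and the scalar methods of [3].

*Attainment of six and seven.* Since $[\cdot,\cdot;F]$ is smooth and symmetric, its mixed second difference gives
$$[x,z;F]+[y,z;F]-[x,y;F]=F'(z)+O(|x-z|\,|y-z|). \tag{21}$$
In particular, $A=2[x,y;F]-F'(x)=F'(y)+O(|x-y|^2)$.

Let $y$ be the Newton step and $z=y-A^{-1}F(y)$, as in [1]. By (5), $z$ has order four and $z-A^{-1}F(z)$ has order six. If Potra's operator (21) replaces $A$ in this last step, (5) gives the known order seven.

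For the upper bounds we use the construction of Section 4. By Proposition 1, it suffices to bound $E_5$. By (14), $E_2\le1$, $E_3\le2$ and $E_4\le s_3\le4$.

*The data (1), with $n\ge2$.* Here $x_2=x_1$. In the construction we may enlarge $V_4$ to $\{\varphi\in V_3:\varphi(x_4)=0\}$, because these polynomials preserve all the data that the method uses. If $t_3\le1$, then $E_5\le2s_3\le6$.

Suppose that $t_3>1$. Choose two forms $\ell_1,\ell_2$ whose angle has sine $\gtrsim1$ and which are generic for the vectors from $\xi$ to $x_1$ and to the points of $Z$. Let $\pi_1,\pi_2\in V_3$ be the corresponding products over $(Z,x_1,x_1,x_3)$. Then
$$\pi_i'(\xi)=\tau_i\ell_i+O(h\rho_3),\qquad|\tau_i|\asymp h^2.$$
Some combination $\varphi=\alpha_1\pi_1+\alpha_2\pi_2$ with $\alpha_1^2+\alpha_2^2=1$ vanishes at $x_4$, and it satisfies $|\varphi'(\xi)|\gtrsim h^2$. By (13), $E_5\le E_4+2\le6$.

*All data, with $n\ge3$, or with $n=2$ and $x_2=x_1$.* If $s_4\le7$, then $E_5\le7$. Otherwise $s_3>7/2$, $t_3>3/2$ and $t_4>3$.

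Put $v_i=x_i-x_1$. The affine hull of $x_1,x_2,x_3$ is a proper subspace. By (12), $v_3\notin\mathbb Rv_2$, and
$$r=\operatorname{dist}(v_4,\mathbb Rv_2)\gtrsim\varepsilon_2,\qquad\operatorname{dist}(v_4,\operatorname{span}(v_2,v_3))\gtrsim\varepsilon_3.$$
Gram–Schmidt gives orthonormal linear forms $X_1,X_2$ that vanish at $v_2$ and satisfy
$$X_2(v_3)=0,\qquad (X_1,X_2)(v_4)=r(\beta_1,\beta_2),\qquad\beta_1^2+\beta_2^2=1,\qquad r|\beta_2|\gtrsim\varepsilon_3.$$

Consider the cubic forms
$$X_2^3\qquad\text{and}\qquad3\beta_1^2X_1X_2^2-3\beta_1\beta_2X_1^2X_2+\beta_2^2X_1^3.$$
Both are annihilated by $\partial_{v_2}$ and by $\partial_{v_3}\partial_{v_4}$. Their derivatives with respect to $X_2$ at $v_4$ are $3\beta_2^2r^2$ and $3\beta_1^3\beta_2r^2$. Hence the symmetric trilinear form $C$ of one of them satisfies
$$C(v_2,\cdot,\cdot)=0,\qquad C(v_3,v_4,\cdot)=0,\qquad|C(v_4,v_4,\cdot)|\gtrsim|\beta_2|r^2\ge h^{3+o(1)}.$$

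Parametrize $\ell$ by $\lambda$ as in Proposition 2, with $\ell_0$ generic for the vectors from $x_1$ to the points of $Z$. The products $\ell(f_1)\ell(f_2)\ell(f_3)$ identify symmetric tensors of order three with polynomials of degree at most three in $\lambda$. So there is a bounded combination $\nu$ of derivatives at $\lambda=0$ such that $\nu(\ell(f_1)\ell(f_2)\ell(f_3))=C(f_1,f_2,f_3)$ for all $f_1,f_2,f_3$. Put
$$\varphi(v)=\nu\Big(\ell(v-x_2)\,\ell(v-x_3)\,\ell(v-x_4)\,\frac{\pi_Z(v)}{\pi_Z(x_1)}\Big).$$
This polynomial has bounded norm, and $\varphi\in V_4$ by (11) and the two identities for $C$. Moreover,
$$\varphi'(x_4)=C(v_4,v_4,\cdot)+O(\rho_1\rho_2\rho_3).$$
As $s_3>3$ and $t_4>3$, we get $|\varphi'(\xi)|\ge h^{3+o(1)}$. By (13), $E_5\le7$.

For $n\ge 3$, this argument applies to the first four nodes of any method. If $N\ge5$, it gives $s_5\le15$, and so $E_{N+1}\le15\cdot2^{N-5}$. ∎

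Theorem 4 extends the barrier of Theorem 3 to $4\le N<N_0(n)$, with a smaller constant. For $N=2$ and $N=3$, the steps $y$ and $z$ above attain $2^{N-1}$. Combining these facts with Theorems 1 and 2, we obtain the main result.

**Theorem 5 (maximal order).** *Let $N\ge2$. Then $p(N,n)=2^{N-1}$ if and only if $n\le2$ or $N\le3$. For each $n\ge3$ there are $c_n,C_n>0$ such that*
$$c_nN^{1-1/n}\le\log_2\frac{2^{N-1}}{p(N,n)}\le C_nN^{1-1/n},\qquad N\ge4.$$

## 6 Conclusions

With integral divided differences, MCTC($\alpha$) has the highest order that its data allow for two or more equations. Other four-point methods reach order eight in the plane, but only seven in higher dimension.

The plane remains exceptional when more points are used. For each fixed $n\ge3$, the maximal order without memory falls below the Kung–Traub order by a factor $2^{\Theta(N^{1-1/n})}$, so its growth rate per point is still $2$. We have not determined the best constant in this exponent, nor the maximal order for componentwise divided differences.
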